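# The Price of Being Distributional: What the Best Loss Function Can Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood gives second-order regret bounds in value-based decision making, but the bounds scale with the complexity $k$ of a class of distributions. The greedy policy uses only their means, whose complexity $\kappa$ can be far smaller. This paper asks whether another loss function can avoid paying for $k$. We show that none can, and we find the best regret over all losses. For two-action cost-sensitive classification with $n$ samples, variance $\sigma^2$ and $k\le n/\log^2 n$, it is
$$\Theta\Big(\min\big\{\sigma\sqrt{k/n},\ \sqrt{\kappa/n}\big\}+\kappa/n\Big).$$
The lower bound covers nonconvex, discontinuous and improper losses, with or without optimism or pessimism. A variance-penalized likelihood gives the matching second-order rate. When $\sigma$ is unknown, cross-entropy on the mean plus a down-weighted likelihood attains both the first-order bound with $\kappa$ and the second-order bound with $k$. Among losses that keep the worst-case rate, this one is optimal up to a logarithm at every $\sigma^2\ge\kappa/n$. We extend its guarantee to offline reinforcement learning.

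## 1. Introduction

A value-based learner fits a model of the cost of each action and then acts greedily. Wang, Kallus and Sun [1] show that the loss used in this fit governs the regret, in cost-sensitive classification (CSC) and in reinforcement learning (RL). Binary cross-entropy (bce) gives first-order bounds, which shrink with the optimal cost [2, 3]. Maximum likelihood estimation (mle) gives second-order bounds, which shrink with the variance [4].

The step from bce to mle also changes the complexity term. The bce bound involves $\kappa=\log|\mathcal F|$ for a class $\mathcal F$ of means. The mle bound involves $k=\log|\mathcal P|$ for a class $\mathcal P$ of distributions. In the low-rank example of [1], the dimension $d$ becomes $dM$, where $M$ is the number of cost values. Since the policy ignores everything except the mean, we ask: *is there a loss that attains the second-order rate and pays only for the mean?*

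**Table 1.** Regret in two-action CSC for $\kappa\le k\le n/\log^2n$. The third and fourth rows are new. The last row does not minimize a sum of per-sample losses.

| Method | Worst case | Small variance ($\sigma^2=\kappa/n$) |
|---|---|---|
| $\ell_{\rm bce}$ | $O(\sqrt{\kappa/n})$ | $O(\sqrt{\kappa/n})$ |
| $\ell_{\rm mle}$ | $O(\sqrt{k/n})$ | $O(k/n)$ |
| Best loss that keeps the worst-case rate | $\Theta(\sqrt{\kappa/n})$ | $\widetilde\Theta(\min\{k/n,\sqrt{\kappa/n}\})$ |
| Best loss tuned to each $\sigma$ | $\Theta(\sqrt{\kappa/n})$ | $\Theta(\sqrt{k\kappa}/n)$ |
| Min–max betting [5] | $\widetilde O(\sqrt{\kappa/n})$ | $\widetilde O(\kappa/n)$ |

The answer is no, and Table 1 shows what can be had instead. We first give two losses and bound their regret (Section 2). We then prove matching lower bounds against all losses (Section 3), which are the main contribution. Finally, we carry the results to offline RL (Section 4).

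The closest lower bounds each treat a particular loss. Foster and Krishnamurthy [2] show that squared loss is not first-order, and we reuse their device of a rare noisy context. Theorem 6 of [1] shows that bce has no bound in terms of the optimal policy's variance alone, using an example where the selected policy has constant variance. In our instances every policy has small variance.

On the positive side, Li and Jun [5] obtain second-order bounds with complexity $\kappa$ from a min–max criterion that compares pairs of hypotheses. Li, Han and Jun [6] do the same with an estimator of Baraud and Maillard. Our results separate these methods from per-sample loss minimization by a factor as large as $\sqrt n$, up to logarithms.

Two classical ideas lie behind the lower bound. Fitting many nuisance parameters can spoil the estimate of the parameter of interest [7]. Also, a loss that elicits the mean must have Bregman form [8, 9]. Our argument can be read as a quantitative, scale-by-scale version of the second fact.

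## 2. Cost-Sensitive Classification

We follow the setup of [1]. The learner sees $n$ i.i.d. copies of a context $x$ and costs $c(1),\dots,c(A)\in[0,1]$. Let $C(x,a)$ be the law of $c(a)$ given $x$. For a distribution $q$, write $\bar q$ for its mean and $\sigma^2(q)$ for its variance. A policy has value $V(\pi)=\mathbb E[c(\pi(x))]$, regret $V(\pi)-V^\star$ and variance $\sigma^2(\pi)=\mathbb E[\sigma^2(C(x,\pi(x)))]$.

The learner has a finite class $\mathcal P\ni C$ of conditional densities with respect to a common base measure. Its class of means is $\mathcal F=\{\bar p:p\in\mathcal P\}$. The regret of $p$ is that of the greedy policy for $\bar p$. Throughout, $\log$ is base two, and $\lesssim$ and $\asymp$ hide universal constants.

### 2.1 The Best Regret over All Losses

A *loss* is any function $\ell(q,y)\in(-\infty,\infty]$ of a predicted distribution and an outcome that is finite whenever $y$ is an atom of $q$. This includes squared, bce, mle, quantile and Cramér losses. Its empirical risk is
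$$L_\ell(p)=\sum_{i=1}^n\sum_{a=1}^A\ell(p(x_i,a),c_i(a)).$$

We consider the three rules of [1]. The *plug-in* rule outputs a minimizer of $L_\ell$. The *pessimistic* and *optimistic* rules respectively maximize and minimize $\sum_i\min_a\bar p(x_i,a)$ over the version space $\{p:L_\ell(p)\le\min L_\ell+\beta\}$, for some $\beta\ge0$. Guarantees must hold however ties are broken, since otherwise a constant loss could hide any algorithm in its tie-breaking.

Fix integers $n\ge1000$ and $1\le\kappa\le k\le n/\log^2n$. Let $\mathcal I(\sigma)$ be the set of two-action instances, with finitely many contexts and cost values, such that
$$|\mathcal F|\le2^\kappa,\qquad|\mathcal P|\le2^k,\qquad\textstyle\sum_a\mathbb E[\sigma^2(C(x,a))]\le\sigma^2 .$$
Set $\delta_0=10^{-4}$. Let $\mathcal R(\ell,\sigma)$ be the smallest regret bound that the plug-in rule meets with probability at least $1-\delta_0$ on every instance of $\mathcal I(\sigma)$.

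**Theorem 1.** *For every $\sigma\in(0,1]$,*
$$\inf_\ell\mathcal R(\ell,\sigma)\asymp\min\Big\{\sigma\sqrt{k/n},\ \sqrt{\kappa/n}\Big\}+\kappa/n,$$
*where $\ell$ may depend on $n,\kappa,k$ and $\sigma$.*

The upper bound is the better of Theorems 2 and 3 at $A=2$ and $\delta=\delta_0$. The lower bound is Theorem 4.

### 2.2 The Second-Order Lemma and Two Tail Bounds

Let $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ and $\|g\|_p^2=\mathbb E_{z\sim p}[g(z)^2]$. We use the following form of the second-order lemma of [1, 4].

**Lemma 1.** *For distributions $p,q$ on an interval of length $\tau$, any real $b$, and $h=h(p,q)$,*
$$|\bar p-\bar q|\le\sqrt2\,h\,(\|z-b\|_p+\|z-b\|_q),\tag{1}$$
$$\sigma(p)\le\sigma(q)+\sqrt2\,\tau h,\qquad|\bar p-\bar q|\le3\sigma(q)h+2\tau h^2.\tag{2}$$

*Proof.* Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Cauchy–Schwarz gives $|\int g(p-q)|\le\sqrt2h(\|g\|_p+\|g\|_q)$, and $g=z-b$ yields (1).

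Next let $M=\|z-\bar q\|_p\ge\sigma(p)$. Taking $g=(z-\bar q)^2$ gives $M^2-\sigma^2(q)\le\sqrt2\tau h(M+\sigma(q))$, so $M\le\sigma(q)+\sqrt2\tau h$. Substitute this into (1) with $b=\bar q$. ∎

Let $D_{\rm dis}(p)=\sum_a\mathbb E[h^2(p(x,a),C(x,a))]$. Define $D_{\rm Ber}(p)$ in the same way, replacing each distribution by the Bernoulli with the same mean. Recall that
$$\ell_{\rm mle}(q,y)=-\ln q(y),\qquad\ell_{\rm bce}(q,y)=-y\ln\bar q-(1-y)\ln(1-\bar q).$$
Fix $\beta_{\mathcal F}\ge\ln(2A|\mathcal F|/\delta)$ and $\beta_{\mathcal P}\ge\ln(2A|\mathcal P|/\delta)$. Each of the following holds for all $p\in\mathcal P$ with probability at least $1-\delta/2$ [1, Lemmas 2–4]:
$$nD_{\rm Ber}(p)\le\tfrac12(L_{\rm bce}(p)-L_{\rm bce}(C))+A\beta_{\mathcal F},\tag{3}$$
$$nD_{\rm dis}(p)\le\tfrac12(L_{\rm mle}(p)-L_{\rm mle}(C))+A\beta_{\mathcal P}.\tag{4}$$

To see this, let $X$ be the excess loss of $p$ over $C$ on one sample and action. For mle, $\mathbb E[e^{-X/2}\mid x]\le1-h^2$. For bce, the same holds with the Bernoulli distance, because $e^{-X/2}$ is convex in the cost. Multiply over samples, then apply Markov's inequality and a union bound. If we condition on the contexts first, we get (4) with left side $\sum_{i,a}h^2(p(x_i,a),C(x_i,a))$. We call this version (4′).

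### 2.3 Mixing BCE and MLE: Both Bounds from One Loss

The union bounds in (3) and (4) have different sizes, which suggests weighting the losses to equalize them:
$$\ell_{\rm mix}=\ell_{\rm bce}+\frac{\beta_{\mathcal F}}{\beta_{\mathcal P}}\,\ell_{\rm mle}.$$
Add (3) to $\beta_{\mathcal F}/\beta_{\mathcal P}$ times (4). At a minimizer $\hat p$ of $L_{\rm mix}$, the empirical terms sum to at most zero. Hence
$$D_{\rm Ber}(\hat p)\le2A\beta_{\mathcal F}/n,\qquad D_{\rm dis}(\hat p)\le2A\beta_{\mathcal P}/n.\tag{5}$$

Let $\hat f$ be the mean of $\hat p$. The regret of its greedy policy $\hat\pi$ is at most
$$\sum_{\pi\in\{\hat\pi,\pi^\star\}}\mathbb E\big|(\hat f-\bar C)(x,\pi(x))\big|.\tag{6}$$
By (2), each term is at most $3\sigma(\pi)\sqrt{D_{\rm dis}}+2D_{\rm dis}$. By (2) for Bernoullis, it is also at most $3\sqrt{V(\pi)D_{\rm Ber}}+2D_{\rm Ber}$. Using AM–GM to replace $V(\hat\pi)$ by $V^\star$, we obtain the following.

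**Theorem 2.** *With probability at least $1-\delta$, the plug-in rule with $\ell_{\rm mix}$ satisfies*
$$V(\hat\pi)-V^\star\lesssim\min\left\{\sqrt{\frac{V^\star A\beta_{\mathcal F}}n}+\frac{A\beta_{\mathcal F}}n,\ \ (\sigma(\hat\pi)+\sigma(\pi^\star))\sqrt{\frac{A\beta_{\mathcal P}}n}+\frac{A\beta_{\mathcal P}}n\right\}.$$

The bce guarantee therefore survives however large $\mathcal P$ is. Protecting the mean from the rest of a likelihood fit is a familiar aim in heteroskedastic regression [10]. Section 3.3 shows that this particular weighting is nearly optimal.

### 2.4 Variance-Penalized MLE: Removing the $k/n$ Term

The additive $\beta_{\mathcal P}/n$ arises because a model can put a little mass far from the data at little cost in likelihood. If $\sigma$ is known, we can charge for this mass.

**Theorem 3.** *Let $A\ge2$ and $\sum_a\mathbb E[\sigma^2(C(x,a))]\le\sigma^2$. Set $v=8n\sigma^2/\delta$ and*
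$$\ell_{\rm pen}(q,y)=-\ln q(y)+\frac{A\beta_{\mathcal P}}v\,\mathbb E_{z\sim q}(z-y)^2 .$$
*With probability at least $1-\delta$, the plug-in rule with $\ell_{\rm pen}$ satisfies*
$$V(\hat\pi)-V^\star\lesssim\sigma\sqrt{\frac{A\beta_{\mathcal P}}{\delta n}}+\frac{\beta_{\mathcal F}}n.$$

*Proof.* Let $\Omega(p)=\sum_{i,a}\mathbb E_{z\sim p(x_i,a)}(z-c_i(a))^2$. Since $\mathbb E\,\Omega(C)\le2n\sigma^2$, we have $\Omega(C)\le v$ with probability at least $1-\delta/4$. Comparing $\hat p$ with $C$ and using (4′) gives
$$2\sum_{i,a}h^2(\hat p(x_i,a),C(x_i,a))+\frac{A\beta_{\mathcal P}}v\Omega(\hat p)\le3A\beta_{\mathcal P}.$$
In particular, $\Omega(\hat p)\le3v$. Apply (1) with $b=c_i(a)$, and then Cauchy–Schwarz:
$$\sum_{i,a}|\hat f-\bar C|(x_i,a)\lesssim\sqrt{A\beta_{\mathcal P}v}.$$

Passing to the population needs a union bound only over $\mathcal F$. Put $e_f(x)=\max_a|f-\bar C|(x,a)\in[0,1]$, so that $\mathbb Ee^{-e_f}\le e^{-\mathbb Ee_f/2}$. With probability at least $1-\delta/4$, every $f\in\mathcal F$ then satisfies $n\mathbb Ee_f\le2\sum_ie_f(x_i)+2\beta_{\mathcal F}$. By (6), the regret is at most $2\mathbb Ee_{\hat f}$. ∎

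## 3. Lower Bounds for CSC

We now show that no loss improves on these rates.

**Theorem 4.** *Fix $\sigma\in(0,1]$, any loss, and any of the three rules with any $\beta\ge0$. On some instance of $\mathcal I(\sigma)$, with probability greater than $\delta_0$, the rule has an output with regret*
$$\gtrsim\min\big\{\sigma\sqrt{k/n},\sqrt{\kappa/n}\big\}+\kappa/n.$$

The intuition is as follows. To detect a small error in the mean, a loss needs large curvature at the scale of the noise. If the curvature fades at larger scales, the loss is either biased or sensitive to the shape of the prediction. A wrong model can exploit the bias, or use its $k$ bits to overfit the shape. If the curvature persists, then $\kappa$ rare and very noisy contexts dominate the empirical risk.

### 3.1 A Family of Hard Instances

Let $r=\sigma/100$, fix an integer $T\ge4$, and put $t=r/T$. The *grid* is $\frac12+t\mathbb Z$.

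A *pair* consists of distributions $q,q'$ on the same two grid points $z,z+4r\in[0.1,0.9]$, whose means $\bar q$ and $\bar q'=\bar q+t$ are grid points of $[z+r,z+3r]$. All four masses are at least $1/4$. The *separation* of the pair is
$$\mathbb E_{y\sim q}[\ell(q',y)-\ell(q,y)]+\mathbb E_{y\sim q'}[\ell(q,y)-\ell(q',y)].$$
There are finitely many pairs. Fix one with the smallest separation, and call that separation $S$.

Our classes consist of $C$ and a set of *decoys*. Action $a^2$ has a deterministic cost that every hypothesis predicts correctly. There are three kinds of contexts.

* **Core.** Contexts $x^+$ and $x^-$ have probability $1/8$ each, with $C(x^+,a^1)=q$ and $C(x^-,a^1)=q'$. Every decoy swaps these two predictions.
* **Side.** These contexts have total probability at most $1/4$. We will choose the laws and predictions for $a^1$ on them.
* **Null.** One context carries the remaining probability. Its costs are zero and all hypotheses are correct there.

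The cost of $a^2$ is $\bar q+t/2$ at $x^+$ and zero elsewhere. For the optimistic rule, we use $x^-$ in place of $x^+$. Every decoy then has regret at least $t/16$. Once this distinguished context has been sampled, the pessimistic or optimistic criterion strictly prefers every decoy to $C$.

The *gain* of a decoy $p$ is the part of $L_\ell(C)-L_\ell(p)$ that comes from side contexts. We study the consequences of the following hypothesis.

> **(H)** On every instance of $\mathcal I(\sigma)$, with probability at least $1-\delta_0$, all outputs of the rule have regret less than $t/16$.

We need two probability estimates, proved in the Appendix.

**Lemma 2.** *Let $X_1,\dots,X_M$ be i.i.d. with finitely many values, each of probability at least $\theta$. Then $\Pr(\sum_iX_i\le M\,\mathbb EX_1)\ge\frac14\big(3+\frac1{M\theta}\big)^{-1}$.*

**Lemma 3.** *Take $N\ge1$ contexts of probability $1/n$ each, with a common cost law $u$ such that $u(y)\ge1/6$. With probability at least $1/210$, at least $N/33$ of them are sampled exactly once and have outcome $y$.*

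**Lemma 4.** *Assume (H). Then $S>0$. Moreover, on any instance above that lies in $\mathcal I(\sigma)$, the probability that some decoy has gain at least $nS/2$ is less than $1/210$.*

*Proof.* Suppose that with probability at least $1/210$, some decoy has gain at least $n\max(S,0)/2$. If $S\le0$, this holds with one decoy and no side contexts.

Condition on which samples fall in the core and on all other samples. The $M\le n$ core samples are i.i.d., with four possible outcomes of probability at least $1/8$ each. All decoys have the same excess loss on them, with mean $S/2$ per sample. By Lemma 2, the total is at most $MS/2\le n\max(S,0)/2$ with conditional probability at least $1/44$.

So with probability at least $1/9240-(7/8)^n>\delta_0$, some decoy has $L_\ell(p)\le L_\ell(C)$ and the distinguished context is sampled. On this event, some minimizer of $L_\ell$ is a decoy. Also, any version space that contains $C$ contains a strictly preferred decoy. Either way, (H) fails. ∎

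Different side contexts now give different constraints on $\ell$. Put
$$r_j=2^jr,\qquad E_j=S\max\{n/k,4^j\},\qquad W=S/t^2.$$
Call a distribution on $[0,1]$ *$j$-regular* if it has exactly two atoms, at distance at most $6r_j$, each of mass at least $1/6$.

**Lemma 5.** *Assume (H). Let $j\ge0$ satisfy $4^j\le k/\kappa$, let $u$ be $j$-regular, and let $v$ be finitely supported.*

*(a) If $y$ is an atom of both $u$ and $v$, then $\ell(u,y)-\ell(v,y)\le17nS/\kappa$.*

*(b) If also $\bar u=\bar v$, then $\ell(u,y)-\ell(v,y)\le136E_j$.*

*(c) If $v$ has the same atoms as $u$, then $\mathbb E_{y\sim u}[\ell(u,y)-\ell(v,y)]\le2\cdot4^jS$.*

*(d) Let $y\in[\frac14,\frac34]$ be a grid point, let $\epsilon=\pm1$, and let $q_d$ be the law on $\{y,y+4\epsilon r\}$ with mean $y+\epsilon d$. For $d\in t\mathbb Z\cap[r,2r]$,*
$$\ell(q_{d+r},y)-\ell(q_d,y)\ge Wrd/2.$$

*Proof.* We use side contexts with law $u$ and total probability at most $\omega_j=4^{-j}/4$. The total variance is then at most $r^2+9\omega_jr_j^2\le4r^2\le\sigma^2$. Note that $n\omega_j\ge n\kappa/(4k)\ge\kappa$.

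For (a) and (b), take $N\le n\omega_j$ side contexts of probability $1/n$ each. For each nonempty subset of them, include a decoy that predicts $v$ on the subset and $u$ on the rest. Then $|\mathcal P|=2^N$. Suppose $\gamma=\ell(u,y)-\ell(v,y)>0$. By Lemma 3, some decoy has gain at least $N\gamma/33$ with probability at least $1/210$. If the class sizes are within their limits, Lemma 4 gives $\gamma\le17nS/N$.

For (a), take $N=\kappa$. For (b), all decoys share one mean function, so $|\mathcal F|=2$. We may therefore take $N=\min\{k,\lfloor n\omega_j\rfloor\}\ge\frac18\min\{k,n4^{-j}\}$.

For (c), take one side context of probability $\omega_j$ and one decoy, which predicts $v$ there. Let $\gamma$ be the expectation in (c). By Lemma 2 with $M=n$ and $\theta=1/(6n)$, the gain is at least $n\omega_j\gamma$ with probability at least $1/36$. Hence $\gamma\le S/(2\omega_j)$.

For (d), let $e\in t\mathbb Z\cap[r,3r-t]$, so that $q_e$ and $q_{e+t}$ form a pair. Let $\chi$ be the affine function of the distance from $y$ that agrees with $\ell(q_{e+t},\cdot)-\ell(q_e,\cdot)$ at the two atoms. The separation of the pair is $\chi(e)-\chi(e+t)\ge S$, and (c) with $j=0$ gives $\chi(e)\ge-2S$. Since $e/t\ge T\ge4$,
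$$\chi(0)=\chi(e)+\frac et\big(\chi(e)-\chi(e+t)\big)\ge S\Big(\frac et-2\Big)\ge\frac{Se}{2t}.$$
Sum this over the $T$ values $e=d,d+t,\dots,d+r-t$. ∎

### 3.2 Every Loss Pays for the Distribution Class

*Proof of Theorem 4.* We first obtain the term $\kappa/n$ by a standard argument. Take $\kappa$ contexts of probability $1/n$ each, and a null context. On each of the former, $c(a^2)=\frac12$ and $c(a^1)$ is a fixed unknown bit. Let $\mathcal P$ contain all $2^\kappa$ bit patterns. For uniformly random bits, any learner has expected regret at least $\frac\kappa{4n}(1-\frac1n)^n\ge\frac\kappa{16n}$. The regret never exceeds $\frac\kappa{2n}$. So for some pattern it is at least $\frac\kappa{32n}$ with probability at least $1/16$.

For the main term, we may replace $\sigma$ by $\min\{\sigma,\sqrt{\kappa/k}\}$, since this only shrinks $\mathcal I(\sigma)$. Set
$$\Lambda=2000,\qquad T=\lceil\Lambda\sqrt{n/k}\,\rceil,\qquad J=\lfloor\tfrac12\log(k/\kappa)\rfloor.$$
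Then $t\asymp\sigma\sqrt{k/n}$ and $r_J\le1/100$. It suffices to derive a contradiction from (H).

**Step 1: reduction to a scalar loss.** Let $B_{m,y}$ be uniform on $\{y,2m-y\}$, and define $\phi(m,y)=\ell(B_{m,y},y)$. Suppose $j\le J$ and $u$ is $j$-regular with an atom $y$, where $|\bar u-y|\le3r_j$ and $2\bar u-y\in[0,1]$. Then $B_{\bar u,y}$ is also $j$-regular. Applying Lemma 5(b) in both directions gives
$$|\ell(u,y)-\phi(\bar u,y)|\le136E_j.\tag{7}$$

**Step 2: step sizes.** Let $\eta$ be the power of two in $[\sqrt{k/n},2\sqrt{k/n})$, so $\eta\le\frac12$. Put $\eta_j=\max\{2^{-j},\eta\}$ and $s_j=\eta_jr_j$. Each $s_j$ is a multiple of $s_0=r$ and divides $r_j$. For $j\ge1$, we have $s_j\in\{s_{j-1},2s_{j-1}\}$ and $s_j\le r_{j-1}$. Since $k\le n/\log^2n$ and $Ws_j^2=ST^2\max\{1,4^j\eta^2\}$,
$$\sum_{j=1}^J\eta_j\le1+J\eta\le2,\qquad E_j\le Ws_j^2/\Lambda^2.\tag{8}$$
Define
$$w_0=W\Big(\frac12-\frac{272}{\Lambda^2}\Big),\qquad w_j=\frac{w_{j-1}}{1+2\eta_j}-\frac{1370\,W\eta_j}{\Lambda^2}.$$
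Unrolling with (8) gives $w_j\ge W(e^{-4}/2-3012/\Lambda^2)\ge W/125$ for all $j\le J$.

**Step 3: the curvature persists across scales.** We claim that for $0\le j\le J$,
$$\phi(y+\epsilon(d+s_j),y)-\phi(y+\epsilon d,y)\ge w_js_jd\tag{9}$$
for both signs $\epsilon$, all $d\in t\mathbb Z\cap[r_j,2r_j]$, and all grid points $y$ with $|y-\frac12|\le\frac14-6r_j$. Every atom used at level $j$ is within $6r_j$ of $y$, and so lies in $[0,1]$.

For $j=0$, combine Lemma 5(d) with two uses of (7). The error is $272E_0\le272Wrd/\Lambda^2$.

Now let $j\ge1$ and, by symmetry, $\epsilon=1$. Write $\rho=r_{j-1}$ and $s=s_j$, so $s\le\rho$ and $2\rho\le d\le4\rho$. Put
$$m=y+d,\qquad m'=m+s,\qquad y'=m'+\rho.$$
Let $u$ and $v$ be the laws on $\{y,y'\}$ with means $m$ and $m'$. We have $y'-y\le3r_j$ and
$$u(y)=\frac{\rho+s}{d+\rho+s}\ge\frac15,\qquad v(y)=\frac\rho{d+\rho+s}\ge\frac16,\qquad v(y')\ge u(y')\ge\frac12.$$
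Both laws are therefore $j$-regular. Let $\psi(z)=\phi(m',z)-\phi(m,z)$. Lemma 5(c) and (7) give
$$u(y)\psi(y)+u(y')\psi(y')\ge-274E_j.\tag{10}$$

The point $y'$ satisfies $|y'-\frac12|\le\frac14-6r_{j-1}$. Apply (9) at level $j-1$ to $y'$, with negative sign and distance $\rho$. If $s=2s_{j-1}$, apply it again with distance $\rho+s_{j-1}$ and add. In both cases, $-\psi(y')\ge w_{j-1}s\rho$. Substituting into (10) and dividing by $u(y)$,
$$\psi(y)\ge\frac d{\rho+s}\,w_{j-1}s\rho-1370E_j\ge\Big(\frac{w_{j-1}}{1+2\eta_j}-\frac{1370\,W\eta_j}{\Lambda^2}\Big)sd.$$
The last step uses $s/\rho=2\eta_j$, $s\le\eta_jd$ and (8). This proves (9).

**Step 4: contradiction at the top scale.** Take $y=\frac12$ and sum (9) over $d=r_J,r_J+s_J,\dots,2r_J-s_J$. Since $4^J\ge k/(4\kappa)$,
$$\phi(y+2r_J,y)-\phi(y+r_J,y)\ge\frac{Wr_J^2}{125}=\frac{ST^24^J}{125}\ge\frac{8000\,nS}\kappa.$$
But $B_{y+2r_J,y}$ is $J$-regular, so Lemma 5(a) bounds the left side by $17nS/\kappa$. As $S>0$, this is a contradiction. ∎

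**Remark (scalar losses).** If $\ell(q,y)$ depends on $q$ only through $\bar q$, the rule operates on $\mathcal F$ alone, and we may choose $k$ freely. Take $\kappa=1$, $k=\lfloor n/\log^2n\rfloor$ and $\sigma^2=1/n$. Then every scalar loss suffers regret $\gtrsim1/(\sqrt n\log n)$ on some realizable class of two functions, although every policy has variance at most $1/n$.

### 3.3 The Mixed Loss Is Nearly Optimal When the Variance Is Unknown

The loss $\ell_{\rm pen}$ avoids the $k/n$ term by using $\sigma$. We next show that a loss that keeps the worst-case rate must pay this term, up to a logarithm.

**Theorem 5.** *Let $K\ge1$ and $n\ge(10^4K)^2\kappa$. If $\mathcal R(\ell,1)\le K\sqrt{\kappa/n}$, then for all $\sigma^2\in[\kappa/n,1]$,*
$$\mathcal R(\ell,\sigma)\gtrsim\frac1{K^2}\min\Big\{\sigma\sqrt{\frac kn}+\frac k{n\log n},\ \sqrt{\frac\kappa n}\Big\}.$$

By Theorem 2, $\ell_{\rm mix}$ matches this at all such $\sigma$ at once, apart from the $\log n$.

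*Proof.* Let $b=\lfloor\min\{k/(4\log n),\sqrt{n\kappa}\}\rfloor$. By Theorem 4, we may assume $b\ge1$, and it suffices to prove $\mathcal R(\ell,\sqrt{\kappa/n})\gtrsim b/(K^2n)$.

Apply Section 3.1 with $\sigma=1$ and $T=\lfloor r\sqrt{n/\kappa}/(17K)\rfloor\ge4$. Then $t/16>K\sqrt{\kappa/n}$, so (H) holds.

**Step 1: a prediction with a thin tail.** Let $y=\frac12$ and $\Delta=r/\lceil n/b\rceil$. Lemma 5(a) gives $\phi(y+2r,y)-\phi(y+r,y)\le17nS/\kappa$. Split $[y+r,y+2r]$ into intervals of length $\Delta$. One of them, say $[m-\Delta,m]$, satisfies
$$\phi(m,y)-\phi(m-\Delta,y)\le17bS/\kappa\le17nS/b.$$
Let $v$ be the law on $\{y,m\}$ with mean $m-\Delta$, so $v(y)\le b/n\le\frac12$. Lemma 5(b) gives $\phi(m-\Delta,y)-\ell(v,y)\le136nS/k$. Therefore
$$\phi(m,y)-\ell(v,y)\le153nS/b.\tag{11}$$

**Step 2: the thin tail is cheap.** Let $\mathrm{pt}(m)$ be the point mass at $m$, and let $D=\ell(v,m)-\ell(\mathrm{pt}(m),m)$. We claim that $D\le2500S$, and may assume $D>0$.

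Take $n^3$ equally likely side contexts of total probability $1/4$, each with law $v$. For every set of at most $b$ of them, include a decoy that predicts $B_{m,y}$ on the set and $\mathrm{pt}(m)$ on the rest. All decoys have the same mean, and there are at most $(n^3+1)^b<2^k$ of them. The instance thus lies in $\mathcal I(1)$.

With probability at least $1-\frac1n-\frac14-\frac{64}n\ge\frac12$, three events occur together:

* No side context is sampled twice (union bound).
* At most $b$ side samples have outcome $y$ (Markov's inequality).
* At least $n/16$ side samples have outcome $m$ (Chebyshev's inequality).

Choose the decoy whose set consists of the contexts with outcome $y$. By (11), its gain is at least $nD/16-153nS$. Lemma 4 makes this less than $nS/2$, which proves the claim.

**Step 3: a low-variance instance.** We now drop the core. Take a context $x_0$ of probability $\omega$, where $c(a^1)=m$ and $c(a^2)=m-\Delta/2$ deterministically. All decoys predict $v$ for $a^1$ at $x_0$, so they have regret at least $\omega\Delta/2$.

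Add $\kappa$ side contexts of probability $1/n$ each, with the law $q_{2r}$ of Lemma 5(d) and $c(a^2)=0$. For each nonempty subset of them, include a decoy that predicts $q_r$ on the subset and $q_{2r}$ on the rest. Put the remaining mass on a null context. This instance lies in $\mathcal I(\sqrt{\kappa/n})$.

By Lemma 5(d), $\ell(q_{2r},y)-\ell(q_r,y)\ge ST^2/2$. By Lemma 3, with probability at least $1/210$, some decoy has gain at least $\kappa ST^2/66\ge c_1nS/K^2$, for a universal $c_1\in(0,1)$.

Given the side samples, $x_0$ is sampled at most $2n\omega$ times in expectation. So with conditional probability at least $1/2$, the decoys' excess loss at $x_0$ is at most $4n\omega\cdot2500S$. Set $\omega=c_1/(10^4K^2)$. Then a decoy minimizes $L_\ell$ with probability at least $1/420$, and its regret is at least $\omega\Delta/2\gtrsim b/(K^2n)$. ∎

## 4. Offline RL with the Mixed Loss

Consider an MDP with horizon $H$, a random initial state $x_1$, and nonnegative costs whose sum $Z^\pi$ lies in $[0,1]$. For each step $h$, we have $n$ i.i.d. transitions $(x,a,c,x')$ with $(x,a)\sim\nu_h$, independently across steps. Policies are deterministic and Markov. We assume that every policy's visitation distribution satisfies $d_h^\pi\le\Gamma\nu_h$, and we let $\sigma_{\max}^2=\sup_\pi\mathbb E[\operatorname{Var}(Z^\pi\mid x_1)]$.

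Let $\mathcal P_h$ be finite classes of conditional densities on $[0,1]$, with mean classes $\mathcal F_h$. Let $\mathcal P_{H+1}$ contain only the point mass at zero. Write $\mathcal T_hp(x,a)$ for the law of $c+Z$, where $Z\sim p(x',a')$ and $a'$ is greedy for $\bar p$. As in [1], we assume distributional Bellman completeness: $\mathcal T_h\mathcal P_{h+1}\subseteq\mathcal P_h$.

We run distributional fitted $Q$-iteration. For $h=H,\dots,1$, draw one target $c+Z$ per transition using $\hat p_{h+1}$, and let $\hat p_h$ minimize the empirical $\ell_{\rm mix}$ risk over $\mathcal P_h$. The weights use
$$\beta_{\mathcal F}=\ln(2H\max_h|\mathcal F_h|/\delta),\qquad\beta_{\mathcal P}=\ln(2H\max_h|\mathcal P_h|/\delta).$$
The output $\hat\pi$ is greedy for the means of $\hat p$.

**Theorem 6.** *Let $\varepsilon_{\mathcal F}=\Gamma\beta_{\mathcal F}/n$ and $\varepsilon_{\mathcal P}=\Gamma\beta_{\mathcal P}/n$. With probability at least $1-\delta$,*
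$$V^{\hat\pi}-V^\star\lesssim\min\Big\{H\sqrt{V^\star\varepsilon_{\mathcal F}}+H^2\varepsilon_{\mathcal F},\ \ H\sigma_{\max}\sqrt{\varepsilon_{\mathcal P}}+H^2\varepsilon_{\mathcal P}\Big\}.$$

*Proof.* Given the later steps, step $h$ is a realizable regression with true law $\mathcal T_h\hat p_{h+1}$. Apply (5) with $A=1$, take a union bound over $h$, and change measure. Under every policy, the expected squared Hellinger distance between $\hat p_h$ and $\mathcal T_h\hat p_{h+1}$ is then at most $2\varepsilon_{\mathcal P}$. Its Bernoulli version is at most $2\varepsilon_{\mathcal F}$.

Along a trajectory of $\pi$, define
$$U_h=\sum_{l<h}c_l+Z,\qquad U_h'=\sum_{l\le h}c_l+Z',$$
where $Z\sim\hat p_h(x_h,a_h)$ and $Z'\sim\hat p_{h+1}(x_{h+1},\hat\pi_{h+1}(x_{h+1}))$. Then $U_H'=Z^\pi$. Greediness gives $\mathbb E_\pi U_h'\le\mathbb E_\pi U_{h+1}$, with equality for $\pi=\hat\pi$. It also gives $\mathbb E_{\hat\pi}U_1\le\mathbb E_{\pi^\star}U_1$. For any increasing $g$, telescoping yields
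$$g(V^{\hat\pi})-g(V^\star)\le\sum_{\pi\in\{\hat\pi,\pi^\star\}}\sum_{h=1}^H\big|g(\mathbb E_\pi U_h)-g(\mathbb E_\pi U_h')\big|.\tag{12}$$

For the first-order bound, take $g=\sqrt{\cdot}$, in the spirit of [3]. Let $f$ and $f'$ be the means of $\hat p_h$ and $\mathcal T_h\hat p_{h+1}$. By the triangle inequality in $L^2$, each term of (12) is at most $(\mathbb E_\pi(\sqrt f-\sqrt{f'})^2)^{1/2}\le2\sqrt{\varepsilon_{\mathcal F}}$. Thus $\sqrt{V^{\hat\pi}}\le\sqrt{V^\star}+4H\sqrt{\varepsilon_{\mathcal F}}$, and squaring gives the bound.

For the second-order bound, take $g$ to be the identity. We compute Hellinger distances and standard deviations given $x_1$ and then take their root mean square. The inequalities (2) remain valid for these quantities. By joint convexity of the squared Hellinger distance, $U_h$ and $U_h'$ are within distance $\sqrt{2\varepsilon_{\mathcal P}}$ under every policy.

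Let $\pi'$ follow $\pi$ through step $h$ and $\hat\pi$ afterwards. The law of $U_h$ is the same under $\pi$ and $\pi'$. Under $\pi'$, the variables $U_l'$ and $U_{l+1}$ have the same law for $l\ge h$. Hence $U_h$ is within distance $H\sqrt{2\varepsilon_{\mathcal P}}$ of $Z^{\pi'}$.

All these variables lie in $[0,2]$, so (2) gives $\sigma(U_h)\lesssim\sigma_{\max}+H\sqrt{\varepsilon_{\mathcal P}}$. By (2) again, each term of (12) is $\lesssim\sigma_{\max}\sqrt{\varepsilon_{\mathcal P}}+H\varepsilon_{\mathcal P}$. ∎

No other loss can replace $\varepsilon_{\mathcal P}$ by $\varepsilon_{\mathcal F}$ in the second bound, even for $H=1$ and $\Gamma=2$. To see this, take an instance from the proof of Theorem 4, double the probability of each non-null context, and log a uniformly random action. The samples on which hypotheses disagree have the same law as before, and the variance is at most $8r^2\le\sigma^2$. So the plug-in lower bound carries over.

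## 5. Discussion and Conclusion

The dependence of second-order bounds on $\log|\mathcal P|$ is a property of per-sample loss minimization, and changing the loss cannot remove it. A well-chosen loss can still ensure that modeling the distribution never costs more than a constant factor over the bce guarantee. Paying only for the mean requires a different kind of procedure, such as the pairwise comparisons of [5, 6].

Our lower bounds concern losses that are fixed before seeing the class and the data, and that score one action at a time. They are worst-case over classes, so structured classes may allow better rates. We have not determined the logarithmic factor in Theorem 5 or the exact rate for $k>n/\log^2n$. We also do not claim that the dependence on $\delta$ in Theorem 3, or on $H$ and $\Gamma$ in Theorem 6, is optimal.

## Appendix: Proofs of Lemmas in Section 3

*Proof of Lemma 2.* We use the fourth moment method [11]. Let $v=\operatorname{Var}(X_1)$; the case $v=0$ is trivial. Every value has probability at least $\theta$, so $(X_1-\mathbb EX_1)^2\le v/\theta$ and $\mathbb E(X_1-\mathbb EX_1)^4\le v^2/\theta$. The standardized sum $Z$ therefore has $\mathbb EZ^4\le B:=3+1/(M\theta)$.

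Hölder's inequality gives $1=\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}B^{1/3}$. Since $\mathbb EZ=0$, Cauchy–Schwarz gives
$$\tfrac12B^{-1/2}\le\tfrac12\mathbb E|Z|=\mathbb E[-Z\mathbf 1\{Z<0\}]\le\Pr(Z<0)^{1/2}.\qquad∎$$

*Proof of Lemma 3.* Let $Y$ count the contexts in question, and put $\mu=Nu(y)\ge1/6$. Then $\mathbb EY=\mu(1-1/n)^{n-1}\in[\mu/e,\mu]$ and $\mathbb E[Y(Y-1)]\le\mu^2$. Hence $\mathbb EY^2\le7\mu^2$. By the Paley–Zygmund inequality,
$$\Pr(Y\ge\mathbb EY/2)\ge\frac1{28e^2}>\frac1{210}.$$
Finally, $\mathbb EY/2\ge N/(12e)\ge N/33$. ∎
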